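\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem*{ntn}{Notations}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Sparse Decompositions of the Determinant Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how short a CP decomposition of the $n\times n$ determinant tensor can be when each factor has at most $s$ nonzero coordinates.
For $s=2$, the setting in which Kim, Ju and Kim found a $12$-term formula for $n=4$ with LASSO, we find the exact minimum for every $n$ in characteristic $\neq2$.
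For every fixed $s$ and every field, the minimum is $n!/(s!)^{n/s}$ up to a factor $e^{o(n)}$.
As an application over the reals, if there is no Hadamard matrix of order $s$, then $l_1$-minimization over the normalized $s$-sparse candidates with entries $0,\pm1$ always uses exponentially more terms than necessary.
\end{abstract}

\maketitle

\section{Introduction}

A Canonical Polyadic (CP) decomposition writes a tensor as a sum of rank $1$ tensors, and the least possible number of summands is the tensor rank. For the determinant tensor $\det_n$, such a decomposition is a formula for the determinant as a sum of products of linear forms, with one form in each column. The Leibniz formula has $n!$ terms, and shorter formulas are difficult to find by hand.

Kim, Ju and Kim \cite{KJK} proposed to fix a set of rank $1$ candidates and to select a few of them with the Least Absolute Shrinkage and Selection Operator (LASSO). Following Derksen's $5$-term formula for $\det_3$ \cite{Der}, they took the candidates whose factors are $e_a$ or $e_a\pm e_b$, and found a $12$-term formula for $\det_4$ in characteristic $\neq 2$. This formula was later proved optimal \cite{HJK}. It was also extended to a formula for $\det_n$, $n\geq2$, with $n!/2^{\lfloor n/2\rfloor-1}$ terms from the same kind of candidates \cite{JKK}. For large $n$, much shorter formulas with dense factors are known \cite{HGJ,JCK}.

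Sparse factors are what keep the candidate set manageable. It is therefore natural to ask how short a formula such a set can contain, and whether LASSO selects it. We study both questions for factors with at most $s$ nonzero coordinates, and write $\rank_s(\det_n)$ for the least number of terms.

For $s=2$ and characteristic $\neq2$, we prove in Theorem \ref{Thm:Two} that
\[
\rank_2({\det}_n)=
\begin{cases}
2n\,(n-1)!/2^{\lfloor n/2\rfloor} & \text{if $n$ is even},\\
(2n-1)\,(n-1)!/2^{\lfloor n/2\rfloor} & \text{if $n$ is odd}.
\end{cases}
\]
Thus the formula of \cite{JKK} is the shortest $2$-sparse formula for every even $n$, even if the factors may have arbitrary coefficients. For every odd $n\geq 3$ it can be shortened, and we give an optimal formula.

For each fixed $s$ and over every field, we prove in Theorem \ref{Thm:General} that
\[
\rank_s({\det}_n)=e^{o(n)}\,\frac{n!}{(s!)^{n/s}}.
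\]
When $s$ divides $n$, the fraction is the number of products in the Laplace expansion of $\det_n$ into $s\times s$ minors. The lower bound follows at once from Br\'egman's inequality, and the point is that it is attained: asymptotically, an $s\times s$ minor costs no more than a single rank $1$ tensor. Decomposing each minor separately gives $\rank(\det_s)^{n/s}$ times as many terms as this fraction. For $s=3$, the best bound we know from earlier work is $O(n!/2^{n/2})$ \cite{JKK}, whereas the true growth is $e^{o(n)}n!/6^{n/3}$.

Finally, we compare these minima with $l_1$-minimization over $\mathbb R$ in Theorem \ref{Thm:Lasso}. For $s=2$, our shortest formula is also an $l_1$-minimizer. If there is no Hadamard matrix of order $s$, as for $s=3$, then every $l_1$-minimal exact decomposition is exponentially longer than the shortest one. We prove this for all large $n$ when the candidates are normalized, and for large $n$ divisible by $2^{s-1}$ when they are not. All our results concern sparse factors in the standard basis. They do not improve the known bounds on the unrestricted tensor rank.

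Section \ref{Sect:Pre} fixes the definitions. Section \ref{Sect:Method} develops three tools, one for each theorem, and Section \ref{Sect:Result} derives the theorems and compares them with earlier bounds.

\section{Preliminaries}\label{Sect:Pre}

\subsection{Sparse Tensor Rank}

\begin{ntn} We write
\begin{itemize}
\item $\K$ for a field, and $e_1,\dots,e_n$ for the standard basis of $\K^n$;
\item $[n]=\{1,\dots,n\}$, whose elements we call letters, and $m=\lfloor n/2\rfloor$;
\item $e_w=e_{w_1}\otimes\cdots\otimes e_{w_d}$ for a word $w\in[n]^d$;
\item $\gamma_s=(s!)^{1/s}$, which is strictly increasing in $s$.
\end{itemize}
\end{ntn}

We regard a permutation $\sigma\in\mathfrak S_n$ as the word $\sigma(1)\cdots\sigma(n)$, so that $\det_n=\sum_\sigma\sgn(\sigma)e_\sigma$.

\begin{dfn}[Sparse rank]
A rank $1$ tensor $v_1\otimes\cdots\otimes v_d$ is \emph{$s$-sparse} if each $v_i$ has at most $s$ nonzero coordinates. The least number of $s$-sparse rank $1$ tensors with sum $\mathcal T$ is denoted by $\rank_s(\mathcal T)$.
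\end{dfn}

\begin{dfn}[Candidate set]
For an $n\times n$ matrix $A$ with rows $v_1,\dots,v_n$, put $T_A=v_1\otimes\cdots\otimes v_n$. Let $\mathcal D_s$ be the set of $n\times n$ matrices with entries $0,\pm1$ that have between $1$ and $s$ nonzero entries in each row. A \emph{decomposition over $\mathcal D_s$} is an identity $\det_n=\sum_{A\in\mathcal D_s}x_AT_A$. Its \emph{length} is the number of nonzero $x_A$.
\end{dfn}

Up to signs, the candidates used in \cite{KJK} for $\det_3$ and $\det_4$ are the $T_A$ with $A\in\mathcal D_2$.

\subsection{Br\'egman's Inequality}

Let $T=v_1\otimes\cdots\otimes v_n$ be nonzero, and let $E_i\subseteq[n]$ be the support of $v_i$. We say that $T$ \emph{covers} $\sigma\in\mathfrak S_n$ if $\sigma(i)\in E_i$ for all $i$. Let $p(T)$ be the number of permutations it covers. Br\'egman's inequality \cite{Bre} states that $p(T)\leq\prod_i\gamma_{|E_i|}$. In a decomposition of $\det_n$, each permutation is covered by some term, and hence
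\begin{equation}\label{Eq:Bregman}
\rank_s({\det}_n)\geq n!/\gamma_s^{\,n}.
\end{equation}

\subsection{LASSO}

Let $\K=\mathbb R$. The method of \cite{KJK} minimizes $\|\mathbf y-D\mathbf x\|_2+\lambda\|\mathbf x\|_1$ for some $\lambda>0$. Here $\mathbf y$ lists the determinants of random matrices, and $D$ lists the values of the candidates on them. Every exact decomposition has error zero. So if a minimizer is an exact decomposition, it has the least $l_1$-norm among all of them. We consider the two costs
\[
\|\mathbf x\|_1=\sum_A|x_A|\qquad\text{and}\qquad\|\mathbf x\|_*=\sum_A|x_A|\,\|T_A\|,
\]
where $\|T_A\|$ is the product of the Euclidean lengths of the rows of $A$. The second is the $l_1$-norm after the candidates have been normalized to unit length.

\section{Method}\label{Sect:Method}

\subsection{Counting the terms of a $2$-sparse decomposition}

The bound \eqref{Eq:Bregman} uses only the coefficients of permutations. We improve it by also using the words with one repeated letter, whose coefficients must cancel.

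Let $T$ be a nonzero $2$-sparse rank $1$ tensor of order $n$. Its supports $E_1,\dots,E_n$ are the edges of a multigraph $G_T$ on $[n]$, where a support of size $1$ is a loop. Loops and double edges count as cycles of lengths $1$ and $2$. The permutations covered by $T$ are the bijections that assign to each edge one of its vertices.

A tree has exactly one injective assignment that omits a given vertex. A connected graph with as many edges as vertices has one cycle; it has one bijective assignment if that cycle is a loop, and two otherwise. Hence $p(T)>0$ if and only if every component has as many edges as vertices. In that case
\begin{equation}\label{Eq:p}
p(T)=2^\nu\leq 2^m,
\end{equation}
where $\nu$ is the number of components whose cycle is not a loop. If $\nu=m$ and $n$ is even, all components are double edges. If $\nu=m$ and $n$ is odd, all but one are double edges, and the remaining one is a loop, a double edge with a pendant edge, or a triangle. In the last case we call $T$ \emph{triangular}.

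\begin{dfn}
A \emph{slot} is a pair $(\sigma,i)\in\mathfrak S_n\times[n]$. We say that $T$ is \emph{stray} at $(\sigma,i)$ if $\sigma(i)\notin E_i$ and $\sigma(j)\in E_j$ for all $j\neq i$. Its \emph{weight} there is $2$ if $E_i$ is a loop, and $1$ otherwise. The sum of these weights over all slots where $T$ is stray is denoted by $\str(T)$.
\end{dfn}

If $G_T$ has $\ell$ loops, we put
\[
\pi(T)=\begin{cases}
2n+2\ell & \text{if $n$ is even},\\
2n+2\ell-2 & \text{if $n$ is odd and $\ell\geq1$},\\
2n-\frac32 & \text{if $T$ is triangular},\\
2n-1 & \text{otherwise}.
\end{cases}
\]
We bound the quantity $\pi(T)p(T)+\str(T)$ from above for one term, and from below for a whole decomposition.

\begin{lem}\label{Lem:Budget}
Every nonzero $2$-sparse rank $1$ tensor $T\in(\K^n)^{\otimes n}$ satisfies $\pi(T)p(T)+\str(T)\leq 2n\cdot2^m$.
\end{lem}

\begin{proof}
Suppose first that $p=p(T)=2^\nu>0$. Let $C$ be a component with $h$ vertices and a cycle of length $g$. If $T$ is stray at $(\sigma,i)$ and $E_i$ lies in $C$, then $\sigma(i)\in C$, since the other components are assigned bijectively. We count these slots.
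\begin{itemize}
\item If $E_i$ is on the cycle, deleting it turns $C$ into a tree. This gives $(h-2)p/2$ slots of weight $1$ when $g\geq2$, and $(h-1)p$ slots of weight $2$ when $g=1$.
\item Otherwise, deleting $E_i$ cuts off a tree with $t_i$ vertices, which gives $(t_i-1)p$ slots of weight $1$. The sum of $t_i-1$ over these $h-g$ edges is at most $\binom{h-g}2$.
\end{itemize}
Charging a further $2p$ to each component with a loop, we obtain $2\ell p+\str(T)=p\sum_Cx_C$, where
\[
x_C\leq\frac{g(h-2)}2+\binom{h-g}2\leq\frac{h(h-2)}2\quad(g\geq2),
\]
\[
x_C\leq2h+\binom{h-1}2\quad(g=1).
\]
Put $\varepsilon_C=h-2$ if $g\geq2$, and $\varepsilon_C=h$ if $g=1$. Put $d=m-\nu$. Then $\sum_C\varepsilon_C=n-2\nu\leq2d+1$, and $x_C\leq h(\varepsilon_C+3)/2$ in both cases. We must show that $\pi(T)-2\ell+\sum_Cx_C\leq2n\cdot2^d$.

If $d\geq2$, the left side is at most $2n+n(d+2)\leq2n\cdot2^d$.

If $d=1$, then $\varepsilon_C\leq3$, and $x_C\leq2h$ unless $g=1$ and $h=3$. The exception occurs at most once and only for odd $n$. It has $x_C\leq2h+1$, and it forces $\pi(T)-2\ell=2n-2$. So the left side is at most $4n$.

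If $d=0$, double edges have $x_C=0$. A loop, a double edge with a pendant edge, and a triangle have $x_C=2$, $1$ and $\frac32$, respectively. So the left side equals $2n$.

Now suppose that $p(T)=0$ and that $T$ is stray somewhere. Then all edges but one can be assigned injectively. It follows that one component $C$ has $h$ vertices and $h+1$ edges, one component is a tree with $t$ vertices, and each of the others has one cycle. At every slot where $T$ is stray, $E_i$ lies in $C$ and $\sigma(i)$ lies in the tree.

For an edge $E_i$ of $C$, count the bijective assignments of $C-E_i$, doubling the count if $E_i$ is a loop. The result is at most $4$. It is at most $2$ for at least two edges: take the edges of a cycle of length $\geq2$, or, if there is no such cycle, the two loops of $C$. The sum over all edges of $C$ is therefore at most $4h$. Choose $u\in\{t+h,t+h+1\}$ with $u\equiv n\pmod2$, so that $u\leq n$. The other components have at most $2^{(n-u)/2}$ assignments. Since $u\leq2^{\lfloor u/2\rfloor+1}$,
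\[
\str(T)\leq4ht\,2^{(n-u)/2}\leq u^2\,2^{(n-u)/2}\leq2n\cdot2^m.\qedhere
\]
\end{proof}

\begin{lem}\label{Lem:Receipt}
Let $n\geq2$, and write $\det_n$ as a sum of nonzero $2$-sparse rank $1$ tensors $T$. Then $\sum_T\big(\pi(T)p(T)+\str(T)\big)$ is at least $4n\cdot n!$ if $n$ is even, and at least $(4n-2)\,n!$ if $n$ is odd.
\end{lem}

\begin{proof}
Let $\sigma[i\to a]$ be the word obtained from $\sigma$ by putting the letter $a$ in position $i$. Let $T(\sigma,i)\in\K^n$ be the vector whose $a$-th coordinate is the coefficient of this word in $T$. If $T$ covers $\sigma$ or is stray at $(\sigma,i)$, this vector has support $E_i$; otherwise it is zero. Comparing coefficients gives
\begin{equation}\label{Eq:Slot}
\sum_TT(\sigma,i)=\sgn(\sigma)\,e_{\sigma(i)}.
\end{equation}

\emph{Step 1: distributing the sum.} Each term $T$ pays $\pi(T)$ to every permutation it covers. It also pays its weight to $\sigma$ for every slot $(\sigma,i)$ where it is stray, with the following exception.

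Suppose that a triangular term is stray at $(\tau,i)$. Then $E_i=\{a,b\}$ is an edge of its triangle, and $c=\tau(i)$ is the opposite vertex. Let $j=\tau^{-1}(a)$ and $j'=\tau^{-1}(b)$. The term covers the two permutations that agree with $\tau$ outside the positions $(i,j,j')$ and take there the values
\begin{equation}\label{Eq:Pair}
(a,c,b)\qquad\text{and}\qquad(b,a,c).
\end{equation}
These two permutations depend only on the slot and on $E_i$. At each slot $(\tau,i)$, choose a maximal family of disjoint pairs $\{T,T'\}$ of triangular terms that are stray there and satisfy $T(\tau,i)+T'(\tau,i)=0$. The terms of such a pair have the same $E_i$. Instead of paying $2$ to $\tau$, the pair pays $1$ to each permutation in \eqref{Eq:Pair}. We call the other stray terms at the slot \emph{retained}. Equation \eqref{Eq:Slot} still holds when the sum runs only over the covering terms and the retained terms.

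\emph{Step 2: permutations covered once.} Suppose that only $T$ covers $\sigma$, and that $E_i=\{\sigma(i),a\}$ is not a loop. By \eqref{Eq:Slot}, the vectors of the retained terms at $(\sigma,i)$ add up to a nonzero multiple of $e_a$. So there are at least two such terms, or there is one whose $i$-th edge is a loop. Thus $\sigma$ receives at least $\pi(T)+2(n-\ell)$ in total. This is $4n$ for even $n$, and at least $4n-2$ for odd $n$.

For even $n$, a permutation covered more than once also receives at least $4n$, and the proof is complete.

\emph{Step 3: odd $n$.} Call $\sigma$ \emph{poor} if it receives less than $4n-2$. Every covering term pays at least $2n-\frac32$, and every other payment is at least $1$. Hence a poor $\sigma$ is covered by exactly two terms $T,T'$, at least one of which is triangular, and it receives nothing else. Then \eqref{Eq:Slot} reads
\begin{equation}\label{Eq:Twin}
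T(\sigma,i)+T'(\sigma,i)=\sgn(\sigma)\,e_{\sigma(i)}\qquad\text{for all }i.
\end{equation}
So $T$ and $T'$ have the same supports, both are triangular, and $\sigma$ receives exactly $4n-3$. Let $\sigma^*$ be the permutation obtained from $\sigma$ by reversing the assignment on the triangle. It is also covered by $T$ and $T'$.

Fix an edge $E_i$ of the triangle. There is a slot $(\tau,i)$ where $T$ and $T'$ are stray and where the permutations \eqref{Eq:Pair} are $\sigma$ and $\sigma^*$, in this order. In the notation of Step 1,
\[
\tau[i\to a]=\sigma[j\to a],\qquad\tau[i\to b]=\sigma^*[j'\to b].
\]
By \eqref{Eq:Twin}, the first word has coefficient zero in $T+T'$. If the second also had coefficient zero, then $T(\tau,i)+T'(\tau,i)=0$. By maximality, $T$ or $T'$ would belong to a chosen pair at $(\tau,i)$, and that pair would pay $1$ to $\sigma$. This is impossible, so the second coefficient is nonzero.

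By \eqref{Eq:Slot}, either a third term covers $\sigma^*$, or some term is retained at $(\sigma^*,j')$. As $i$ runs over the three positions of the triangle, so does $j'$. Since a third covering term pays at least $3$, the permutation $\sigma^*$ receives at least $(4n-3)+3=4n$.

Now move one unit from $\sigma^*$ to $\sigma$ for every poor $\sigma$. Suppose that $k$ poor permutations have the same $\sigma^*$. If $k=1$, then $\sigma^*$ keeps at least $4n-1$. If $k\geq2$, their pairs of covering terms are disjoint, because a triangular term and $\sigma^*$ determine $\sigma$. Then $\sigma^*$ keeps at least $k(4n-3)-k\geq4n-2$. So every permutation ends with at least $4n-2$.
\end{proof}

\subsection{Correcting the Laplace expansion}

To approach \eqref{Eq:Bregman}, we would like to replace each $s\times s$ minor in the Laplace expansion by one rank $1$ tensor. This creates words with repeated letters, and it also creates wrong signs. Indeed, as in P\'olya's problem \cite{Pol}, no rank $1$ tensor agrees with $\det_3$ on all six permutations in characteristic $\neq2$. We show that the repeated letters are cheap to remove. The wrong signs occur only half of the time, and their corrections can be regrouped into large determinants and treated recursively.

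Fix $s$ and write $\gamma=\gamma_s$. For a tensor $\mathcal T$ with integer coefficients, let $R(\mathcal T)$ be the least length of an expression of $\mathcal T$ as an integer combination of $s$-sparse rank $1$ tensors whose factors have entries $0,1$. The function $R$ is subadditive, submultiplicative under $\otimes$, and at most the number of nonzero coefficients. It does not change when we reorder the factors or rename the letters. We put $\det_0=1$.

The Laplace expansion gives $R(\det_{a+b})\leq\binom{a+b}aR(\det_a)R(\det_b)$. By Fekete's lemma, the limit
\begin{equation}\label{Eq:Kappa}
\kappa=\lim_{n\to\infty}\big(R({\det}_n)/n!\big)^{1/n}
\end{equation}
exists, and $\kappa\geq1/\gamma$ by \eqref{Eq:Bregman}.

Fix a multiple $k\geq4$ of $s$. An ordering of a set of letters is even or odd relative to the increasing order. For a set $S$ of $k$ letters, let $\omega_S=\sum_w\sgn(w)e_w$, where $w$ runs over the orderings of $S$, and let
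\[
F_S=\sum_{(S_1,\dots,S_{k/s})}\one_{S_1}^{\otimes s}\otimes\cdots\otimes\one_{S_{k/s}}^{\otimes s},\qquad\one_{S'}=\sum_{a\in S'}e_a,
\]
where the sum runs over the $k!/\gamma^k$ ordered partitions of $S$ into sets of size $s$. Every ordering of $S$ has coefficient $1$ in $F_S$. Hence
\begin{equation}\label{Eq:Split}
\omega_S=F_S-2O_S-J_S,
\end{equation}
where $O_S$ is the sum of $e_w$ over the odd orderings of $S$, and $J_S$ is the part of $F_S$ supported on words with a repeated letter.

For $X\in\{\omega,F,O,J\}$ and a set $U$ of $jk$ letters, put
\[
X[U]=\sum_{(S_1,\dots,S_j)}\sgn(S_1,\dots,S_j)\,X_{S_1}\otimes\cdots\otimes X_{S_j}.
\]
The sum runs over the ordered partitions of $U$ into sets of size $k$. The sign is that of the word which lists $S_1,\dots,S_j$ in turn, each in increasing order. We call the $j$ groups of $k$ consecutive positions \emph{blocks}, and write $\rho_j(X)=R(X[U])/(jk)!$.

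\begin{lem}\label{Lem:Errors}
Let $\theta>\kappa$, and choose $C$ with $R(\det_n)\leq C\theta^nn!$ for all $n\geq0$. For all $j\geq0$ and $q\geq1$,
\[
\rho_j(F)\leq\gamma^{-kj},\qquad\rho_j(J)\leq\frac{k^{kj}}{j!},\qquad\rho_j(O)\leq C^q\left(\frac{\theta^k}2+\frac{k^2}{2q}\right)^j.
\]
\end{lem}

\begin{proof}
The case $j=0$ is clear, as $C\geq1$. Let $j\geq1$, $N=jk$ and $U=[N]$. The definition of $F[U]$ has $(N!/k!^j)(k!/\gamma^k)^j$ terms, which gives the first bound.

In a word occurring in $J[U]$, different blocks use disjoint sets of letters, and each block repeats a letter. There are at most $k^{kj}$ patterns of equalities among the positions. Each pattern has $N-j'$ distinct letters for some $j'\geq j$, and can be filled in $N!/j'!\leq N!/j!$ ways. This gives the second bound.

For the third bound, let $\mathcal O\subseteq\mathfrak S_N$ consist of the permutations in which every block is an odd ordering of its letters. Then $O[U]=(-1)^j\sum_{\sigma\in\mathcal O}\sgn(\sigma)e_\sigma$. Split $[N]$ into $q$ possibly empty intervals of size at most $\lceil N/q\rceil$. Call a block of $\sigma$ \emph{separated} if its letters lie in $k$ different intervals, and let $b(\sigma)$ be the number of blocks that are not separated.

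Declare $\sigma$ and $\sigma'$ equivalent if $\sigma(i)$ and $\sigma'(i)$ lie in the same interval for every $i$, and if they agree on the blocks that are not separated. Equivalent permutations have the same relative order of letters in each block. So $\mathcal O$ is a union of equivalence classes.

Suppose that $n_t$ letters of the $t$-th interval lie in separated blocks of $\sigma$. The class of $\sigma$ arises by permuting these $n_t$ letters freely among their positions, independently for each $t$. Up to sign and the order of the factors, the signed sum over the class is therefore a tensor product of copies of $\det_{n_1},\dots,\det_{n_q}$ and of basis vectors. Its value of $R$ is at most $C^q\theta^{N-kb(\sigma)}\prod_tn_t!$, and $\prod_tn_t!$ is the size of the class. Summing over the classes,
\[
R(O[U])\leq C^q\theta^N\sum_{\sigma\in\mathcal O}\theta^{-kb(\sigma)}=C^q\theta^N\,2^{-j}N!\;\mathbb E\big[\theta^{-kb(\sigma)}\big],
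\]
where the expectation is over a uniform $\sigma\in\mathfrak S_N$. The equality holds because $b(\sigma)$ depends only on the set of letters in each block.

Fix $i$ blocks, choose two positions in each, and reveal their letters one at a time. At most $2j\leq N/2$ letters are revealed. So the second letter of a pair falls in the interval of the first with conditional probability at most $(N/q)/(N/2)=2/q$. Summing over the $\binom k2^i$ choices of pairs, the probability that none of the $i$ blocks is separated is at most $(k^2/q)^i$. With $z=\theta^{-k}$, we get
\[
\mathbb E[z^{b}]\leq\mathbb E[(1+z)^b]=\sum_iz^i\,\mathbb E\binom bi\leq\left(1+\frac{zk^2}q\right)^j,
\]
and the third bound follows.
\end{proof}

\subsection{Supports without a complete block}

Br\'egman's bound $\gamma_s^n$ is attained by disjoint complete $s\times s$ blocks. We need an exponential saving when there is no such block. The proof adds a switching step to Radhakrishnan's entropy proof of Br\'egman's inequality \cite{Rad}.

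\begin{lem}\label{Lem:Stability}
For each $s\geq2$ there is $c_s>0$ with the following property. Let $T\in(\K^n)^{\otimes n}$ be a nonzero $s$-sparse rank $1$ tensor with supports $E_1,\dots,E_n$. Suppose that each letter lies in at most $s$ supports, and that no set of size $s$ equals $E_i$ for $s$ indices $i$. Then $p(T)\leq e^{-c_sn}\gamma_s^n$.
\end{lem}

\begin{proof}
We may assume $p(T)>0$. Let $\sigma$ be uniform among the covered permutations. Write $i\to j$ if $j\neq i$ and $\sigma(j)\in E_i$. Each index has at most $s-1$ in-neighbors. Call $i$ \emph{good} for $\sigma$ if $|E_i|<s$, or if $i\to j$ and $j\not\to i$ for some $j$. If $i$ is not good, it has $s-1$ out-neighbors, and they are exactly its in-neighbors. Let $p_i$ be the probability that $i$ is good.

Put $B(i)=\{j:E_j\cap E_i\neq\emptyset\}$, so that $i\in B(i)$ and $|B(i)|\leq s^2$. Suppose that no index in $B(i)$ is good for $\sigma$. The supports of $i$ and of its $s-1$ out-neighbors have size $s$ and are not all equal. So there are $j,l$ with $i\to j$ and $\sigma(l)\in E_j\setminus E_i$. Here $l\neq i,j$, and $j\to l$ but $i\not\to l$. As $i$ and $j$ are not good, $l\to j$ and $l\not\to i$.

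Exchanging $\sigma(j)$ and $\sigma(l)$ gives a covered permutation in which $i\to l$ and $l\not\to i$. Thus $i$ is good for it. For a fixed $i$, each permutation arises in this way at most $s^4$ times, since $j\in B(i)$ and $l\in B(j)$. Hence $1\leq\sum_{j\in B(i)}p_j+s^4p_i$. Summing over $i$ gives
\begin{equation}\label{Eq:Good}
\sum_ip_i\geq\frac n{2s^4}.
\end{equation}

Now reveal the values of $\sigma$ in an independent, uniformly random order. Let $N_i$ be the number of letters of $E_i$ that are unused just before $\sigma(i)$ is revealed. Given $\sigma$, this number is uniform on $\{1,\dots,|E_i|\}$, so $\mathbb E\log N_i=\log\gamma_{|E_i|}$. Let $\mathcal F_i$ be the event that $N_i\geq2$ and that some unused letter lies in no $E_j$ with $j$ later than $i$. This event is determined by the order and the earlier values, and on it $\sigma(i)$ must be that letter. The chain rule for entropy gives
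\[
\log p(T)\leq\sum_i\big(\log\gamma_{|E_i|}-\mathbb P(\mathcal F_i)\log2\big).
\]
Suppose that $i\to j$ and $j\not\to i$ for $\sigma$. Then $\mathcal F_i$ holds whenever all in-neighbors of $i$ come before $i$ and $j$ comes after $i$. This has probability at least $1/(s(s+1))$. So the $i$-th summand is at most $\log\gamma_s-\delta p_i$, where
\[
\delta=\min\left\{\log\frac{\gamma_s}{\gamma_{s-1}},\ \frac{\log2}{s(s+1)}\right\}>0.
\]
By \eqref{Eq:Good}, we may take $c_s=\delta/(2s^4)$.
\end{proof}

\section{Results}\label{Sect:Result}

\subsection{The case $s=2$}

Assume $\operatorname{char}(\K)\neq2$. Let $\mathcal Q$ be the set of the $n!/2^m$ sequences $Q=(a_1,b_1,\dots,a_m,b_m)$ of distinct letters with $a_k<b_k$ for all $k$. For odd $n$, let $c(Q)$ be the letter missing from $Q$. Let $\sgn(Q)$ be the sign of the word $Q$, followed by $c(Q)$ when $n$ is odd. For $t=\pm1$, put
\[
P_Q^t=\bigotimes_{k=1}^m\big((e_{a_k}-te_{b_k})\otimes(e_{b_k}+te_{a_k})\big).
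\]

\begin{thm}\label{Thm:Two}
Let $\operatorname{char}(\K)\neq2$ and $n\geq1$. Then
\begin{align}
{\det}_n&=\frac12\sum_{Q\in\mathcal Q}\sum_{t=\pm1}\sgn(Q)\,P_Q^t&&\text{for even $n$},\label{Eq:Even}\\
{\det}_n&=\frac12\sum_{Q\in\mathcal Q}\sum_{t=\pm1}\sgn(Q)\,P_Q^t\otimes(e_{c(Q)}+te_n)&&\text{for odd $n$}.\label{Eq:Odd}
\end{align}
After the zero terms are omitted, these are shortest $2$-sparse decompositions. Thus $\rank_2(\det_n)$ equals $2\,n!/2^m$ for even $n$, and $(2n-1)(n-1)!/2^m$ for odd $n$.
\end{thm}

Formula \eqref{Eq:Even} is that of \cite{JKK} with the factors reordered. For $n=3$, formula \eqref{Eq:Odd} has the same shape as Derksen's formula \cite{Der}. The proof below treats both parities at once.

\begin{proof}
We evaluate both sides on vectors $u^1,w^1,\dots,u^m,w^m$, followed by a vector $z$ when $n$ is odd. In the exterior algebra of $\K^n$, put $\one=\sum_ae_a$ and $x^k=\sum_au^k_aw^k_ae_a$. For $t=\pm1$,
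\[
\sum_{a<b}(u^k_a-tu^k_b)(w^k_b+tw^k_a)\,e_a\wedge e_b=u^k\wedge w^k+t\,x^k\wedge\one.
\]
Let $\Omega_t$ be the wedge product of these $m$ elements, and let $\Omega=u^1\wedge w^1\wedge\cdots\wedge u^m\wedge w^m$. Since $\one\wedge\one=0$, we have $\Omega_t=\Omega+t\,\Xi\wedge\one$ for some $\Xi$ that does not depend on $t$. Hence
\[
\Omega_1+\Omega_{-1}=2\Omega,\qquad\Omega_1\wedge(z+z_n\one)+\Omega_{-1}\wedge(z-z_n\one)=2\Omega\wedge z.
\]
The coefficients of $e_1\wedge\cdots\wedge e_n$ give \eqref{Eq:Even} and \eqref{Eq:Odd}. In \eqref{Eq:Odd}, the $|\mathcal Q|/n$ terms with $c(Q)=n$ and $t=-1$ vanish, so the lengths are as stated.

The lower bound is trivial for $n=1$. For $n\geq2$, Lemmas \ref{Lem:Budget} and \ref{Lem:Receipt} show that a $2$-sparse decomposition with $r$ terms satisfies $r\cdot2n\cdot2^m\geq4n\cdot n!$ for even $n$, and $r\cdot2n\cdot2^m\geq(4n-2)\,n!$ for odd $n$.
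\end{proof}

Houston, Goucher and Johnston \cite{HGJ} bounded the unrestricted rank of $\det_n$ by the Bell number $B_n$. Recently, Ju, Choi and Kim \cite{JCK} lowered this to $B_n-2^{n-1}+n+1$ in characteristic $0$. Table \ref{Table} shows that, in characteristic $0$, the candidates of \cite{KJK} contain no decomposition of minimal length for $5\leq n\leq8$. The same holds for all large $n$, since $B_n/n!$ decays faster than any exponential.

\begin{table}[h]
\begin{tabular}{lrrrrrr}
\toprule
$n$&3&4&5&6&7&8\\
\midrule
$2$-sparse formula of \cite{JKK}&6&12&60&180&1260&5040\\
$\rank_2(\det_n)$&5&12&54&180&1170&5040\\
Unrestricted upper bound \cite{JCK}&5&12&42&178&821&4021\\
\bottomrule
\end{tabular}
\medskip
\caption{Lengths of decompositions of $\det_n$ in characteristic $0$.}\label{Table}
\end{table}

\subsection{The case of fixed $s$}

We now insert the estimates of Lemma \ref{Lem:Errors} into the Laplace expansion.

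\begin{thm}\label{Thm:General}
Fix $s\geq1$. Over every field, as $n\to\infty$,
\[
\frac{n!}{(s!)^{n/s}}\leq\rank_s({\det}_n)\leq e^{o(n)}\,\frac{n!}{(s!)^{n/s}}.
\]
The upper bound is attained by decompositions over $\mathcal D_s$ with integer coefficients and with factors whose entries are $0,1$.
\end{thm}

\begin{proof}
By \eqref{Eq:Bregman} and \eqref{Eq:Kappa}, it suffices to show that $\kappa\leq1/\gamma$, where $\gamma=\gamma_s$. Fix a multiple $k\geq4$ of $s$, and let $n=Mk$. The Laplace expansion states that $\det_n=\omega[U]$ for $U=[n]$. Substitute \eqref{Eq:Split} in each of the $M$ blocks and expand.

Consider a choice of $F$ in $M_1$ blocks, $O$ in $M_2$ blocks, and $J$ in $M_3$ blocks. After the blocks are reordered, its contribution is a sum of the tensors
\[
\pm2^{M_2}\,F[U_1]\otimes O[U_2]\otimes J[U_3]
\]
over the ordered partitions $(U_1,U_2,U_3)$ of $[n]$ with $|U_i|=M_ik$. There are $n!/\prod_i(M_ik)!$ such partitions. Therefore
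\[
\frac{R(\det_n)}{n!}\leq\sum_{M_1+M_2+M_3=M}\binom M{M_1,M_2,M_3}\rho_{M_1}(F)\,\rho_{M_2}(O)\,\rho_{M_3}(J).
\]
For every $\eta>0$ we have $k^{kj}/j!\leq e^{k^k/\eta}\eta^j$. Lemma \ref{Lem:Errors} and the multinomial theorem now give
\[
\frac{R(\det_n)}{n!}\leq C^qe^{k^k/\eta}\left(\gamma^{-k}+\frac{\theta^k}2+\frac{k^2}{2q}+\eta\right)^M.
\]
Take $M$-th roots and let $M\to\infty$. Then let $q\to\infty$, $\eta\to0$ and $\theta\to\kappa$. We obtain
\[
\kappa^k\leq\gamma^{-k}+\tfrac12\kappa^k,
\]
that is, $\kappa\leq2^{1/k}/\gamma$. Since $k$ can be arbitrarily large, $\kappa\leq1/\gamma$.
\end{proof}

\subsection{Decompositions selected by LASSO}

Let $\K=\mathbb R$. Taking the inner product of a decomposition over $\mathcal D_s$ with $\det_n$ gives
\begin{equation}\label{Eq:Dual}
n!=\sum_Ax_A\det A.
\end{equation}
Thus a candidate lowers the $l_1$-norm through its determinant, whereas it lowers the length through the number of permutations it covers. Derksen \cite{Der} proved that $\det_n$ has nuclear norm $n!$, and observed that Strassen's algorithm does not minimize the nuclear norm of matrix multiplication. For sparse decompositions of the determinant, the difference between the two objectives can be exponential.

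Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and pairwise orthogonal rows. None of order $s$ exists if $s\geq3$ and $4\nmid s$.

\begin{thm}\label{Thm:Lasso}
Let $\K=\mathbb R$.
\begin{enumerate}
\item For every $n$, the shortest decomposition over $\mathcal D_2$ given in Theorem \ref{Thm:Two} minimizes $\|\mathbf x\|_1$ among all decompositions over $\mathcal D_2$.
\item Suppose that there is no Hadamard matrix of order $s$. Among the decompositions of $\det_n$ over $\mathcal D_s$, every minimizer of $\|\mathbf x\|_*$ has length at least $e^{c_sn}\,n!/(s!)^{n/s}$, where $c_s>0$ depends only on $s$. If $2^{s-1}$ divides $n$, the same holds for every minimizer of $\|\mathbf x\|_1$.
\end{enumerate}
By Theorem \ref{Thm:General}, the minimizers in \textup{(2)} are at least $e^{(c_s-o(1))n}$ times as long as the shortest decomposition over $\mathcal D_s$.
\end{thm}

\begin{proof}
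(1) For $A\in\mathcal D_2$, we have $|\det A|\leq p(T_A)\leq2^m$ by \eqref{Eq:p}. So \eqref{Eq:Dual} gives $\|\mathbf x\|_1\geq n!/2^m$. In \eqref{Eq:Even} and \eqref{Eq:Odd}, each $Q$ contributes exactly $1$ to $\|\mathbf x\|_1$, so equality holds.

(2) We first show that a minimizer uses only matrices with pairwise orthogonal rows. Hadamard's inequality gives $|\det A|\leq\|T_A\|\leq s^{n/2}$ for $A\in\mathcal D_s$, and the first inequality is strict unless the rows are orthogonal. By \eqref{Eq:Dual},
\[
\|\mathbf x\|_*\geq n!\qquad\text{and}\qquad\|\mathbf x\|_1\geq n!/s^{n/2},
\]
and equality in either bound forces orthogonal rows whenever $x_A\neq0$. So it suffices to show that the bounds are attained. The Leibniz formula attains the first.

For the second, we use the signed hypercube matrices (see \cite{Hua})
\[
W_1=(1),\qquad W_{j+1}=\begin{bmatrix}W_j&I\\I&-W_j\end{bmatrix}.
\]
The matrix $W_s$ is symmetric of order $2^{s-1}$, has $s$ nonzero entries in each row, and satisfies $W_s^2=sI$. If $2^{s-1}$ divides $n$, a direct sum of copies of $W_s$ is a matrix $W\in\mathcal D_s$ with $|\det W|=s^{n/2}$. Summing over the $2^nn!$ signed permutation matrices $g$, we have
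\[
\sum_g\det(g)\,T_{Wg}=2^n\det(W)\,{\det}_n.
\]
Indeed, the sum over the signs removes all words that are not permutations, and the sum over the permutations antisymmetrizes the rest. This decomposition attains the second bound.

Now let $A\in\mathcal D_s$ have orthogonal rows. Normalizing the rows gives an orthogonal matrix whose nonzero entries have absolute value at least $s^{-1/2}$. So each column of $A$ has at most $s$ nonzero entries. Moreover, $s$ rows with a common support of size $s$ would form a Hadamard matrix of order $s$. Lemma \ref{Lem:Stability} therefore gives $p(T_A)\leq e^{-c_sn}\gamma_s^n$. Since all $n!$ permutations must be covered, the bound on the length follows.
\end{proof}

Theorem \ref{Thm:Lasso} concerns exact minimizers, and it does not exclude better results from thresholding or reweighting. Two questions remain open. The proof of Theorem \ref{Thm:General} does not identify the factor $e^{o(n)}$, which is bounded for $s=2$ in characteristic $\neq2$, and we do not know its size for $s\geq3$. We also do not know whether some $l_1$-minimizer has length within $e^{o(n)}$ of the optimum when $s\geq4$ is the order of a Hadamard matrix.

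\end{document}
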